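# A Short Proof of Conditional Universal Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fudenberg and Levine showed that a player who sorts observations into categories, and runs a smoothed fictitious play in each, earns nearly as much in the long run as the best assignment of actions to categories. This holds even if the category depends on the player's current action. We give a short proof that uses no derivatives and no estimate of curvature, only the optimality and continuity of the smoothed best response. The hypotheses are weaker than in the original theorem, and the error bound is smaller. The same one-step inequality gives the companion result on discounted payoffs.

## 1. Introduction

A player acts repeatedly against outcomes generated by an unknown rule, and files each observation under a category. The category may depend on the past and on the action he has just taken. Fudenberg and Levine [1997] proved that if the number of categories grows sublinearly, *categorical smooth fictitious play* almost surely does nearly as well, on average, as the best action in hindsight for each category. This is their Proposition 1. Their Proposition 2 adds that a rule of this kind can be made nearly as good as any given strategy, however the future is discounted. We derive both results from one elementary inequality.

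The idea can be seen in matching pennies. Imagine a clairvoyant who adds today's outcome to the sample and only then plays a best response to it. He does as well as any constant guess, up to a bounded allowance for his prior. Ordinary fictitious play is just one observation behind him, but that observation may reverse the best response. Starting from half an observation of T and facing HTHT..., fictitious play always loses while the clairvoyant always wins.

With a continuous response this cannot happen, because one observation hardly moves the frequencies of a large sample. So, after a bounded number of visits, each category recommends almost what its clairvoyant would play. It remains to check that the player earns on average what the recommendations earn, and this is what the fixed-point equation defining his strategy says.

The original proof differentiates a smoothed value function twice, using the implicit function, envelope and Taylor theorems. It bounds both the size and the conditional mean of the increments of an auxiliary cost, and then removes the smoothing and the priors in two further approximations. We keep the value function of Fudenberg and Levine, their use of the fixed point, and their appeal to the strong law. The calculus, the auxiliary costs and the final approximations are not needed.

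Three lines of work are related to ours. The first gives other proofs of consistency for smooth fictitious play. Hart and Mas-Colell [2001] use a generalization of Blackwell approachability, and Benaïm, Hofbauer and Sorin [2006] use stochastic approximation. Kwon and Mertikopoulos [2014] treat a single category by convex duality, strong convexity and a comparison with continuous time.

The second line supplies our main tool. The comparison with the clairvoyant is due to Hannan [1957], and is now called the "be the leader" argument; see Kalai and Vempala [2005] and Cesa-Bianchi and Lugosi [2006, Section 3.2]. It is also an old observation that following the leader works when the best response is regular enough; see Gilliland [1969] and, more recently, Huang, Lattimore, György and Szepesvári [2017].

The third line combines several learners into one. Foster and Hart [2026] follow the leader within bins chosen by an outside forecaster, for Lipschitz scoring rules. Chen, Huang, Jordan and Luo [2026] put an arbitrary learner in each bin and add the regret rates by Jensen's inequality. Blum and Mansour [2007] use a stationary distribution to condition on the player's own action, giving each learner a fraction of every observation. Closest to our probabilistic step is the variant of Ito [2020], which updates one learner per period.

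The standard way to apply these tools is to prove a quantitative stability estimate, deduce a regret rate for each category, and then combine the rates. We need no rates. Continuity gives an error of the form $\eta n+C$ after $n$ visits, and such errors can simply be added. Our contribution is this arrangement of the argument, together with a choice of prior that makes the discounted result follow at once.

## 2. The Model

Actions lie in a finite set $A$ and outcomes in a finite set $Y$. The payoff $u(a,y)$ is extended bilinearly to $\Delta(A)\times\mathbb R^Y$, and $\overline U=\max_{a,y}|u(a,y)|$. Let $H$ be the set of histories $h_t=(a_1,y_1,\dots,a_t,y_t)$, $t\ge0$. The player uses a strategy $\sigma:H\to\Delta(A)$ and faces an outcome function $\rho:H\to\Delta(Y)$. Given $h_{t-1}$, the action $a_t$ and the outcome $y_t$ are drawn independently from $\sigma(h_{t-1})$ and $\rho(h_{t-1})$.

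A classification rule $\hat\psi:H\times A\to\Psi$, with $\Psi$ countable, files period $t$ under the category $\hat\psi(h_{t-1},a_t)$. Write $I_T(\psi)$ for the set of periods $t\le T$ filed under $\psi$, and $m_T$ for the number of categories that can be used in the first $T$ periods.

**Assumption 1:** $m_T/T\to0$.

The player's cost is his shortfall from the best action in each category:

$$c_T=\sum_{\psi}\max_{a\in A}\sum_{t\in I_T(\psi)}u(a,y_t)-\sum_{t=1}^T u(a_t,y_t).$$

**Definition 1:** A strategy is *$\varepsilon$-universally conditionally consistent* if, whatever $\rho$ may be, $\limsup_T c_T/T\le\varepsilon$ almost surely.

**Definition 2:** A strategy $\sigma$ is *$\varepsilon$-as good as* a strategy $s$ if, along every infinite history and for all weights $\beta_1\ge\beta_2\ge\dots\ge0$ summing to one,

$$\sum_{t=1}^\infty\beta_t\,u(s(h_{t-1}),y_t)\le\sum_{t=1}^\infty\beta_t\,u(\sigma(h_{t-1}),y_t)+\varepsilon .$$

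Fudenberg and Levine write $\rho(h_{t-1})$ in place of $y_t$ here. Definition 2 gives their inequality on every history generated by a deterministic $\rho$, and in expectation for every $\rho$. Some such link between $\rho$ and the history is necessary. Their own proof evaluates payoffs at the recorded outcomes, and Remark 2 below shows that their Proposition 2 is false if $\rho$ and the history are unrelated.

## 3. Categorical Smooth Fictitious Play

A *sample* is a nonzero vector $P\in\mathbb R_+^Y$, and its size is $|P|=\sum_yP(y)$. A single observation of $y$ is the unit vector $e(y)$. Let $v$ be a bounded, strictly concave function on the relative interior $X$ of $\Delta(A)$. Being concave, $v$ is continuous on $X$. Put

$$\bar v=\sup v-\inf v,\qquad w(x,P)=u(x,P)+|P|\,v(x).$$

The *smoothed best response* $b(P)$ is the maximizer of $w(\cdot,P)$ on $X$. We assume that it exists, since otherwise the strategy is undefined. It is unique by strict concavity, and depends only on the frequencies $P/|P|$.

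Fudenberg and Levine also require $v$ to be smooth and strictly differentiably concave, and they ensure existence by making $v$ steep at the boundary. Every smoothing they allow is therefore allowed here. The usual example is $v(x)=-\kappa^{-1}\sum_ax(a)\log x(a)$, for which $b$ is the logit response and $\bar v=\kappa^{-1}\log|A|$.

Each category starts with a prior sample $P_0(\psi)$, and after $t$ periods holds

$$\tilde P_t(\psi)=P_0(\psi)+\sum_{\tau\in I_t(\psi)}e(y_\tau).$$

**Assumption 2:** $\bar n=\sup_\psi|P_0(\psi)|<\infty$.

In period $t$, the category that action $a$ would select recommends the mixed action

$$x_t^a=b\big(\tilde P_{t-1}(\hat\psi(h_{t-1},a))\big).$$

*Categorical smooth fictitious play* $\sigma^v$ plays the stationary distribution of the positive stochastic matrix whose rows are these recommendations:

$$\sigma^v(h_{t-1})=\sum_{a\in A}\sigma^v(h_{t-1})[a]\;x_t^a. \tag{1}$$

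When the category does not depend on the current action, the rows coincide and $\sigma^v$ plays their common value.

The two results follow. Their proofs are in Section 4.

**Proposition 1:** *Under Assumptions 1 and 2, $\sigma^v$ is $\bar v$-universally conditionally consistent.*

The constant of Fudenberg and Levine is $2\|v\|+B^v/(1+\inf_\psi|P_0(\psi)|)$, where $\|v\|=\sup|v|$ and $B^v\ge0$ is the constant in their Taylor estimate. Since $\bar v\le2\|v\|$, Proposition 1 contains their theorem.

**Proposition 2:** *Let $s$ be any strategy, pure or mixed, and let $\varepsilon>0$. Some categorical smooth fictitious play with finitely many categories is both $\varepsilon$-as good as $s$ and $\varepsilon$-universally conditionally consistent.*

## 4. A One-Step Bound

Adding a constant to $v$ changes neither $b$ nor $\bar v$, so we take $0\le v\le\bar v$. Let $W(P)=\max_{x\in X}w(x,P)$. Since $X$ is dense in $\Delta(A)$,

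$$u(\alpha,P)\le W(P)\le(\overline U+\bar v)|P|\qquad\text{for all }\alpha\in\Delta(A). \tag{2}$$

The first lemma is standard, and we prove it for completeness. The second is the bound from which both propositions follow.

**Lemma 1:** *The map $b$ is uniformly continuous on $\Delta(Y)$.*

*Proof of Lemma 1:* By compactness, it is enough to show that if $\gamma_k\to\gamma$ and $b(\gamma_k)\to z\in\Delta(A)$, then $z=b(\gamma)$. Optimality of $b(\gamma_k)$ and concavity give

$$w\big(\tfrac12b(\gamma)+\tfrac12b(\gamma_k),\gamma_k\big)\ge w(b(\gamma),\gamma_k).$$

The midpoints converge to $\tfrac12b(\gamma)+\tfrac12z$, which lies in $X$, where $v$ is continuous. This point therefore maximizes $w(\cdot,\gamma)$, and uniqueness gives $z=b(\gamma)$. ∎

**Lemma 2:** *For every $\eta>0$ there is an integer $N\ge1$ such that, for all samples $P$ and outcomes $y$,*

$$W(P+e(y))-W(P)\le u(b(P),y)+\bar v+\eta+2\overline U\cdot\mathbf 1\{|P|<N\}.$$

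*Proof of Lemma 2:* Let $x=b(P+e(y))$ be the clairvoyant's action. Since $w$ is linear in the sample,

$$W(P+e(y))=w(x,P)+u(x,y)+v(x)\le W(P)+u(x,y)+\bar v.$$

The difference $u(x,y)-u(b(P),y)$ never exceeds $2\overline U$. The frequencies of $P$ and $P+e(y)$ differ by at most $1/(|P|+1)$ in each coordinate. So by Lemma 1 there is an $N$ such that the difference is at most $\eta$ whenever $|P|\ge N$. ∎

*Proof of Proposition 1:* Let $x_t=x_t^{a_t}$ be the recommendation of the category actually used in period $t$. Fix $\eta>0$ and a category $\psi$, and sum Lemma 2 over $t\in I_T(\psi)$, with $P=\tilde P_{t-1}(\psi)$ and $y=y_t$. The left side telescopes, and the indicator vanishes after the first $N$ visits. Thus

$$W(\tilde P_T(\psi))-W(P_0(\psi))\le\sum_{t\in I_T(\psi)}\big[u(x_t,y_t)+\bar v+\eta\big]+2\overline UN .$$

By (2), for every action $a$ the left side is at least $\sum_{t\in I_T(\psi)}u(a,y_t)-(2\overline U+\bar v)\bar n$. Choose the best $a$ for each category and add over the categories visited, of which there are at most $m_T$. With $C=2\overline UN+(2\overline U+\bar v)\bar n$, we obtain, on every history,

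$$c_T\le(\bar v+\eta)T+Cm_T+\sum_{t=1}^T\big[u(x_t,y_t)-u(a_t,y_t)\big]. \tag{3}$$

Given $h_{t-1}$ and $y_t$, the action $a_t$ has distribution $\sigma^v(h_{t-1})$. By (1), the mean of $x_t=x_t^{a_t}$ is also $\sigma^v(h_{t-1})$. Since $u(\cdot,y_t)$ is linear, the terms of the last sum in (3) are bounded martingale differences, and the sum is almost surely $o(T)$ by the strong law.

Assumption 1 now gives $\limsup_Tc_T/T\le\bar v+\eta$ almost surely. Letting $\eta\to0$ completes the proof. ∎

**Remark 1:** The strong law used here says that if $S_T$ is a sum of $T$ martingale differences, each bounded in absolute value by $K$, then $S_T/T\to0$ almost surely. Its textbook proof is short. Orthogonality gives $E S_T^2\le K^2T$, so $\sum_k(S_{k^2}/k^2)^2$ has finite expectation and $S_{k^2}/k^2\to0$ almost surely. For $k^2\le T<(k+1)^2$ we have $|S_T-S_{k^2}|\le2kK$.

For Proposition 2 we follow Fudenberg and Levine in classifying histories by what $s$ prescribes, using large priors, and passing from time averages to discounted sums. The difference is in the prior. In place of their dominance argument, we choose it to minimize the slack in the first inequality of (2).

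*Proof of Proposition 2:* Choose a finite set $\Psi\subset\Delta(A)$ and a rule $\hat\psi:H\to\Psi$, ignoring the current action, such that

$$u(s(h),y)\le u(\hat\psi(h),y)+\varepsilon/3\qquad\text{for all }h,y.$$

For pure $s$ take $\hat\psi=s$, and otherwise round $s$ to a fine grid. Let $v$ be a small positive multiple of the entropy, with $\bar v\le\varepsilon/3$. Take $N$ from Lemma 2 with $\eta=\varepsilon/3$.

For $\alpha\in\Psi$, the function $G(P)=W(P)-u(\alpha,P)$ is continuous, nonnegative and homogeneous of degree one. Let the prior $P_0(\alpha)$ minimize $G$ among samples of size $N$. It then minimizes $G$ among samples of size at least $N$, so $G(P_0(\alpha))\le G(\tilde P_T(\alpha))$. Rearranging gives the first inequality in

$$\sum_{t\in I_T(\alpha)}u(\alpha,y_t)\;\le\;W(\tilde P_T(\alpha))-W(P_0(\alpha))\;\le\sum_{t\in I_T(\alpha)}\Big[u(\sigma^v(h_{t-1}),y_t)+\tfrac23\varepsilon\Big].$$

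The second is Lemma 2 summed over the visits to $\alpha$, the indicator now being always zero.

Put $d_t=u(s(h_{t-1}),y_t)-u(\sigma^v(h_{t-1}),y_t)-\varepsilon$. Adding over $\alpha$ shows that $D_T=\sum_{t\le T}d_t\le0$ for every $T$. Hence

$$\sum_{t=1}^T\beta_td_t=\sum_{t=1}^{T-1}(\beta_t-\beta_{t+1})D_t+\beta_TD_T\le0.$$

Letting $T\to\infty$ shows that $\sigma^v$ is $\varepsilon$-as good as $s$. Consistency follows from Proposition 1. ∎

**Remark 2:** The following example shows why the history cannot be unrelated to $\rho$ in the discounted comparison. Let $A=Y=\{0,1\}$ and $u(a,y)=\mathbf 1\{a=y\}$. Let $s$ and $\rho$ both choose the parity of $t$, so that $s$ always earns $1$ against $\rho$. Take any $\sigma^v$ satisfying Assumptions 1 and 2. Form a history in which every $y_t$ is $0$, and each $a_t$ is an action whose category has had the fewest visits.

For any $K$, in all but at most $Km_T$ of the first $T$ periods, every available category has already had at least $K$ visits. By Assumptions 1 and 2, Lemma 1 and (1), the time average of $\|\sigma^v(h_{t-1})-b(e(0))\|$ tends to zero. The time average of $u(\sigma^v(h_{t-1}),\rho(h_{t-1}))$ therefore tends to $1/2$. So does its average with weights $(1-\delta)\delta^{t-1}$ as $\delta\to1$, and the comparison fails for every $\varepsilon<1/2$.

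## 5. Conclusion

Inequality (3) shows what each hypothesis does. Smoothing costs $\bar v$ per period and makes the response continuous. Continuity keeps each category within $\eta$ per period of its clairvoyant, apart from a start-up cost. Assumption 2 makes that cost uniform across categories, and Assumption 1 makes its total negligible. The fixed point (1) is used once, to show that the remaining sum is a martingale.
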